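# The Exact Query Exponent of Evasion Attack on Discrete Data under Curvature Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evasion attack on discrete data flips at most $K$ of $N$ binary attributes to raise a classifier's score. Wang et al. (KDD 2020) proposed to characterize this task through two curvature bounds $m<M$ on the score. We determine what these bounds guarantee to an attacker who queries scores and gradients.

Suppose they hold on all of $\mathbb R^N$, and put $L=(M-m)/2$. For fixed integers $0\le s<K$, we show that $O(N^s)$ queries find an attack within
$$LK\,\frac{K-s}{K+s}$$
of the optimal score. Any smaller fixed loss requires $\Omega(N^{s+1})$ queries, even with randomization and adaptivity. When $K$ and $N/K$ tend to infinity, loss $\lambda LK$ with $0<\lambda<1$ costs $\binom NK^{(1-\lambda)/(1+\lambda)+o(1)}$ queries. An optimistic search attains this exponent while querying only feasible discrete inputs.

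In contrast, $o\big(\binom NK\big)$ queries guarantee no positive approximation ratio, however close $m$ is to $M$. Our bounds concern worst-case query counts, not running time.

## 1 INTRODUCTION

Classifiers of medical records, intrusion logs and text take discrete inputs. Exhaustive search finds their most damaging modification at a cost of about $\binom NK$ evaluations. A linear approximation of the classifier needs only one gradient. Practical attacks lie between these extremes.

Wang et al. [1] study classifiers whose first-order Taylor remainder lies between $-\frac M2\|y-x\|^2$ and $-\frac m2\|y-x\|^2$. They state that the attack objective is then weakly submodular, with ratio at least $m/M$ when $m>0$. From this they derive approximation ratios for a greedy attack (FSGS) and a gradient-guided attack (OMPGS). We ask how far a guarantee resting on this hypothesis can be pushed:

- **What is the best attack quality that a given number of queries can guarantee?**
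- **Can that quality be reached using only legitimate discrete inputs?**

Our contributions are as follows. Except in the last item, the curvature bounds are assumed on all of $\mathbb R^N$.

- **A lower bound at every accuracy** (Theorem 1). The hard score is built from the squared distance to a polytope with one hidden corner removed. It also shows that the weak-submodularity bound of [1] fails.
- **A matching attack** (Theorem 2). It queries small sets of flips, each stretched beyond its discrete value. For large $K$ and $N/K$, halving the worst-case loss of the one-gradient attack costs essentially the cube root of exhaustive search. Ordinary partial enumeration needs the square root for the same guarantee.
- **A matching attack on discrete inputs** (Theorem 3). One adaptive search attains the whole trade-off, up to an arbitrarily small additive slack.
- **Two further exact trade-offs** (Theorems 4 and 5). A strictly worse curve holds for deterministic attacks whose queries are both discrete and non-adaptive. A third curve holds when curvature is bounded only between discrete inputs.

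## 2 RELATED WORK

Lei et al. [2] cast discrete attacks as set function maximization. They prove NP-hardness, analyze the linearized attack, and establish submodularity for restricted networks. The analysis in [1] builds on the submodularity ratio of Das and Kempe [3] and on the theorem of Elenberg et al. [4] that restricted strong concavity implies weak submodularity. Orsini et al. [5] and Bao et al. [6] continue this line with bounds for particular greedy and bandit attacks. Głuch and Urbanke [7] study the query complexity of attacks in a different, label-only model.

The closest precedent for the form of our result is due to Nemhauser and Wolsey [8]. For monotone submodular functions and fixed $K$, they determine the best ratio at each polynomial query budget, and partial enumeration attains it. Harshaw et al. [9] show that $1-e^{-\gamma}$ is optimal for $\gamma$-weakly submodular functions with polynomially many value queries. Those lower bounds impose no curvature condition and allow no gradient queries. To our knowledge, the trade-off under curvature bounds had not been determined.

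Several of our tools are classical:

- Shifting curvature by a multiple of $\sum_i(z_i^2-z_i)$ is a device from 0–1 programming [10].
- Comparing two Taylor expansions at a third point underlies smooth interpolation theory [11, 12].
- Replacing a vector by a random sparse one is in the spirit of Maurey's method [13].
- Querying the maximizer of an upper envelope is the Piyavskii–Shubert principle [14, 15].
- Our analysis of that principle uses color-coding [16] and the counting argument behind the sunflower lemma [17].

## 3 ATTACKABILITY ANALYSIS

Let $\mathbf b\in\{0,1\}^N$ encode the clean instance, and write a modified instance as $\hat b_i=b_i+(1-2b_i)z_i$. This change of variables is an isometry. Let $f(z)$ be the score of the target class. Flipping a set $S$ of attributes corresponds to its indicator vector $z=1_S$.

Fix $1\le K\le N$, and call $S$ *feasible* if $|S|\le K$. The objective of [1] and its optimum are
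$$g(S)=\max_{T\subseteq S}f(1_T),\qquad \mathrm{OPT}=\max_{|S|\le K}g(S)=\max_{|S|\le K}f(1_S).$$
The *loss* of a feasible set $S$ is $\mathrm{OPT}-f(1_S)$. Norms are Euclidean, and we write
$$z(S)=\sum_{i\in S}z_i,\qquad \binom N{\le s}=\sum_{j\le s}\binom Nj,\qquad R_f(x,y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

### 3.1 Regularity and Query Model

**Definition 1.** *Let $m<M$ be real and $L=(M-m)/2$. A $C^1$ function $f:\mathbb R^N\to\mathbb R$ is **globally bounded** if*
$$-\tfrac M2\|y-x\|^2\le R_f(x,y)\le-\tfrac m2\|y-x\|^2\tag{1}$$
*for all $x,y\in\mathbb R^N$. It is **discretely bounded** if (1) holds whenever $x$ and $y$ are indicators of feasible sets.*

These are instances of Definition 2 of [1], for two choices of its domain.

**Definition 2.** *A **query** at $z\in\mathbb R^N$ returns $f(z)$ and $\nabla f(z)$. It is **discrete** if $z$ is the indicator of a feasible set. An attack knows $N,K,m,M$, makes queries, and returns a feasible set. It **guarantees loss $\Delta$** on a class if, for each $f$ in the class, its loss is at most $\Delta$ with probability at least $1/2$. Computation between queries is free.*

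The function $q(z)=\sum_i(z_i^2-z_i)$ vanishes on binary vectors and has $R_q(x,y)=\|y-x\|^2$. Hence
$$F=f+\tfrac{M+m}{4}\,q$$
agrees with $f$ on discrete inputs, and a query to $f$ is equivalent to a query to $F$. Condition (1) becomes
$$|R_F(x,y)|\le\tfrac L2\|y-x\|^2.\tag{2}$$
So the attack problem depends on the difference $M-m$, and not on the ratio $m/M$.

### 3.2 A Lower Bound for All Attacks

For real $0\le\sigma\le K$ and integer $0\le s<K$, define
$$\Lambda(\sigma)=LK\,\frac{K-\sigma}{K+\sigma},\qquad B_s=\binom N{s+1}\Big/\binom K{s+1}^2 .$$
Throughout, $s$ denotes an integer.

**Theorem 1.** *Let $0\le s<K$ and $s<\sigma<s+1$. There are globally bounded functions $f_W$, indexed by the $K$-sets $W$, such that:*

1. *$f_W(1_A)=0$ for every feasible $A$ with $|A\cap W|\le s$, while $f_W(1_W)\ge\Lambda(\sigma)$.*
2. *For uniformly random $W$, every randomized adaptive attack with at most $Q$ queries returns a set $A$ with $|A\cap W|>s$ with probability at most $\dfrac{Q+1}{(\sigma-s)B_s}$.*

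*Consequently, guaranteeing a loss smaller than $\Lambda(\sigma)$ requires at least $\frac12(\sigma-s)B_s-1$ queries.*

The construction is explicit. Put
$$\tau=\frac K{K+\sigma},\qquad P=\Big\{u\in[0,1]^N:\sum_iu_i\le K\Big\},\qquad P_W=\{u\in P:u(W)\le\sigma\},$$
$$f_W(z)=L\Big(\operatorname{dist}(z,\tau P_W)^2-(1-\tau)^2\sum_iz_i\Big)-\frac M2\,q(z).\tag{3}$$
A query detects $W$ only if its projection onto $\tau P$ falls in the removed corner. That projection has total mass at most $\tau K$, so dense queries gain nothing. The proof is in Appendix B.

The theorem has three consequences for the analysis of [1].

- **Submodularity ratio.** Take $s=1$ and $K\ge2$. Then $g$ vanishes on the empty set and on singletons, but $g(W)>0$. The submodularity ratio is therefore $0$ for every $m<M$, contrary to Theorem 1 of [1]. The result of [4] is unaffected, because there the coefficients on a support are optimized over the reals.
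- **Approximation ratio.** Take $s=K-1$ and $\sigma=K-\frac12$. An attack reaches $g(A)>0$ with probability at most $2(Q+1)/\binom NK$. Thus $o\big(\binom NK\big)$ queries guarantee no positive ratio.
- **FSGS and OMPGS.** Fix $K\ge2$ and the candidate width of OMPGS, and let $N\to\infty$. OMPGS makes $O(1)$ queries and cannot guarantee a fixed loss below $\Lambda(0)=LK$. FSGS makes $O(N)$ queries and cannot guarantee a fixed loss below $\Lambda(1)$.

## 4 PROVABLE ATTACK QUALITY AT THE OPTIMAL QUERY COST

### 4.1 Stretched Enumeration

Algorithm 1 estimates the score of each feasible set from its $s$-element subsets. Stretching the queries by a factor $t>1$ moves their mean toward the point being estimated, but increases their variance. The best balance meets the lower bound.

> **Algorithm 1: Stretched Enumeration**
>
> **Input:** seed size $s$ and stretch $t$.
>
> 1. Query $1_T$ for all $|T|\le s$, and $t1_T$ for all $|T|=s$.
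> 2. For $|S|\le s$, put $\hat f(S)=f(1_S)$. For $s<|S|=k\le K$, put
> $$\hat f(S)=\binom ks^{-1}\sum_{T\subseteq S,\ |T|=s}\Big[F(t1_T)+\Big\langle\nabla F(t1_T),\ \big(1-\tfrac{ts}{2k}\big)1_S-\tfrac t2\,1_T\Big\rangle\Big].$$
> 3. Return a feasible set maximizing $\hat f$.

**Theorem 2.** *Let $f$ be globally bounded and $0\le s<K$. With $t=2K/(K+s)$, Algorithm 1 makes at most $2\binom N{\le s}$ non-adaptive queries and has loss at most $\Lambda(s)$.*

**Remark 1.** The proof, in Appendix C, uses (1) only for pairs of real vectors supported on a common feasible set. The theorem therefore holds under a restricted condition of the kind used in [4]. For $s=0$, all queries coincide at the clean instance.

### 4.2 Optimistic Search on Discrete Inputs

A stretched flip is not a legitimate input. Adaptivity can replace it.

> **Algorithm 2: Optimistic Search**
>
> **Input:** query budget $Q$.
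>
> 1. Query $0=1_\emptyset$.
> 2. Repeat until $Q$ queries have been made:
>    - For each feasible $S$, let $U(S)$ be the supremum of $\tilde f(1_S)$ over all globally bounded $\tilde f$ consistent with the answers so far.
>    - Query $1_S$ for a feasible $S$ maximizing $U$.
> 3. Return the queried set of largest score.

**Theorem 3.** *Let $f$ be globally bounded, $0\le s<K$ and $0<\varepsilon\le1$. If $Q\ge(12/\varepsilon)^{6K}\binom N{\le s}$, then Algorithm 2 has loss at most $\Lambda(s)+\varepsilon LK$.*

The algorithm does not take $s$ or $\varepsilon$ as input. The proof, in Appendix D, considers the sets whose scores it greatly overestimates. If there were too many, one would be surrounded by earlier queries in a sunflower-like pattern. Those queries would already have ruled out the overestimate.

**Remark 2.** The same proof applies if the feasible sets are restricted to any known subfamily containing $\emptyset$. This covers one-hot constraints and functionality-preserving rules.

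**Corollary 3.1 (Exact query exponent).** *Let $Q^*(\Delta)$ be the least number of queries that guarantees loss $\Delta$ on globally bounded functions.*

1. *Fix $L,K,\Delta$ and $1\le s\le K$ with $\Lambda(s)\le\Delta<\Lambda(s-1)$. Then $Q^*(\Delta)=\Theta(N^s)$. If $\Delta>\Lambda(s)$, discrete queries suffice.*
2. *Fix $0<\lambda<1$, and let $K\to\infty$ and $N/K\to\infty$. With either arbitrary or discrete queries,*
$$Q^*(\lambda LK)=\binom NK^{\frac{1-\lambda}{1+\lambda}+o(1)} .$$

## 5 COMPARISON OF ATTACK SETTINGS

Algorithm 1 leaves the discrete domain, and Algorithm 2 is adaptive. A deterministic attack needs at least one of these abilities to reach $\Lambda(s)$. Define
$$\Lambda'(s)=L\,\frac{(K-s)(2K-s)}{2K}.$$

**Theorem 4.** *Let $0\le s<K$ and $N\ge2K$, and consider globally bounded functions. Algorithm 1 with $t=1$ guarantees loss $\Lambda'(s)$ with $\binom N{\le s}$ discrete non-adaptive queries. No deterministic attack with fewer than $\binom N{s+1}\big/\big[\binom K{s+1}\binom{2K}{s+1}\big]$ such queries guarantees a smaller loss.*

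Algorithm 2 queries only discrete points, but it relies on regularity away from them. Without that regularity, ordinary partial enumeration is optimal.

**Theorem 5.** *Let $0\le s<K$, and consider discretely bounded functions. Loss $L(K-s)$ can be guaranteed with $\binom N{\le s}$ discrete non-adaptive queries. Guaranteeing a smaller loss requires at least $B_s/2-1$ queries, even for randomized adaptive attacks with arbitrary queries.*

Both proofs are in Appendix E. Table 1 collects the results. The three curves are distinct whenever $0<s<K$.

**Table 1: Optimal loss, in units of $LK$, with $O(N^s)$ queries for fixed $K$. Here $\alpha=s/K$.**

| Regularity | Queries | Optimal loss |
|---|---|---|
| Global | Arbitrary | $(1-\alpha)/(1+\alpha)$ |
| Global | Discrete, adaptive | $(1-\alpha)/(1+\alpha)$, as an infimum |
| Global | Discrete, non-adaptive, deterministic | $(1-\alpha)(1-\alpha/2)$ |
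| Discrete | Arbitrary | $1-\alpha$ |

For scale, the health-record inputs of [1] have $N=200\cdot4130$ attributes. Take $K=5$, $s=1$ and $\sigma=3/2$ in Theorem 1. At this input size, guaranteeing loss $LK/2$ from the curvature bounds alone requires more than $8\cdot10^8$ queries.

## 6 CONCLUSION

Curvature bounds control the additive loss of a discrete evasion attack through the difference $M-m$. Under global bounds, the normalized loss $\lambda$ and the optimal query exponent $\alpha$ satisfy $(1+\alpha)(1+\lambda)=2$.

Two limits remain. Algorithms 1 and 2 optimize over all feasible sets, and we do not know whether their guarantees can be reached in time close to their query counts. Also, the lower bounds concern worst-case scores accessed through queries. They do not exclude better attacks that read a network's weights or exploit a particular architecture.

## REFERENCES

[1] Y. Wang, Y. Han, H. Bao, Y. Shen, F. Ma, J. Li, and X. Zhang. Attackability characterization of adversarial evasion attack on discrete data. In *KDD*, 2020.

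[2] Q. Lei, L. Wu, P.-Y. Chen, A. G. Dimakis, I. S. Dhillon, and M. Witbrock. Discrete adversarial attacks and submodular optimization with applications to text classification. In *SysML*, 2019.

[3] A. Das and D. Kempe. Submodular meets spectral. In *ICML*, 2011.

[4] E. R. Elenberg, R. Khanna, A. G. Dimakis, and S. Negahban. Restricted strong convexity implies weak submodularity. *Annals of Statistics*, 46, 2018.

[5] H. Orsini et al. AdvCat: Domain-agnostic robustness assessment for cybersecurity-critical applications with categorical inputs. arXiv:2212.13989, 2022.

[6] H. Bao, Y. Han, Y. Zhou, X. Gao, and X. Zhang. Towards efficient and domain-agnostic evasion attack with high-dimensional categorical inputs. In *AAAI*, 2023.

[7] G. Głuch and R. Urbanke. Query complexity of adversarial attacks. arXiv:2010.01039, 2020.

[8] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3, 1978.

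[9] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity. In *ICML*, 2019.

[10] P. L. Hammer and A. A. Rubin. Some remarks on quadratic programming with 0–1 variables. *RIRO*, 4, 1970.

[11] E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *GAFA*, 19, 2009.

[12] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optimization*, 27, 2017.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[14] S. A. Piyavskii. An algorithm for finding the absolute extremum of a function. *USSR Comput. Math. Math. Phys.*, 12, 1972.

[15] B. O. Shubert. A sequential method seeking the global maximum of a function. *SIAM J. Numerical Analysis*, 9, 1972.

[16] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42, 1995.

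[17] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35, 1960.

[18] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93, 1965.

## A PRELIMINARY FACTS

**Three points.** Apply (2) to the pairs $(x,w)$ and $(y,w)$, and subtract:
$$\big|F(x)+\langle\nabla F(x),w-x\rangle-F(y)-\langle\nabla F(y),w-y\rangle\big|\le\tfrac L2\big(\|w-x\|^2+\|w-y\|^2\big).\tag{4}$$

**Squared distances.** Let $C$ be nonempty, closed and convex, with projection $\Pi_C$. The function $h=\operatorname{dist}(\cdot,C)^2$ is convex and $C^1$, with $\nabla h(z)=2(z-\Pi_Cz)$ [18]. Convexity and the inequality $h(y)\le\|y-\Pi_Cx\|^2$ give
$$0\le R_h(x,y)\le\|y-x\|^2.\tag{5}$$

**Overlap with a random set.** Write $a_+=\max(a,0)$. For fixed $u\in P$ and a uniformly random $K$-set $W$,
$$\mathbb E\,(u(W)-s)_+\le1/B_s.\tag{6}$$
The left side is convex in $u$, and the vertices of $P$ are the indicators of feasible sets. It therefore suffices to take $u=1_A$. Since $(j-s)_+\le\binom j{s+1}$ for integers $j\ge0$,
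$$\mathbb E\,(|A\cap W|-s)_+\le\mathbb E\binom{|A\cap W|}{s+1}=\binom{|A|}{s+1}\binom K{s+1}\Big/\binom N{s+1}\le\frac1{B_s}.$$

## B PROOF OF THEOREM 1

Define $f_W$ by (3), and define $f_0$ by the same formula with $P$ in place of $P_W$.

**Regularity.** By (5), the remainders of these functions lie between $-\frac M2\|y-x\|^2$ and $(L-\frac M2)\|y-x\|^2=-\frac m2\|y-x\|^2$. So they are globally bounded.

**Values.** Let $A$ be feasible with $|A\cap W|\le s$. The point of $[0,\tau]^N$ nearest to $1_A$ is $\tau1_A$, which lies in $\tau P_W$. The squared distance in (3) is thus $(1-\tau)^2|A|$, and $f_W(1_A)=0$.

Every $p\in\tau P_W$ satisfies $\langle1_W-p,1_W\rangle\ge K-\tau\sigma=\tau K$. By Cauchy–Schwarz, $\|1_W-p\|^2\ge\tau^2K$. Therefore
$$f_W(1_W)\ge LK\big(\tau^2-(1-\tau)^2\big)=LK(2\tau-1)=\Lambda(\sigma).$$

**Indistinguishability.** Fix the attack's randomness and run it on $f_0$. Padding if necessary, it queries $z^1,\dots,z^Q$ and returns a set $A$. Put
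$$u^j=\tau^{-1}\Pi_{\tau P}z^j\quad(j\le Q),\qquad u^{Q+1}=1_A.$$
These points lie in $P$ and do not depend on $W$. By (6), Markov's inequality and a union bound, they all satisfy $u^j(W)\le\sigma$, except with probability at most $(Q+1)/((\sigma-s)B_s)$.

When they all do, each $\Pi_{\tau P}z^j$ lies in the subset $\tau P_W$ and is also the projection onto that subset. Hence $f_W$ and $f_0$ have the same value and gradient at each $z^j$. By induction on the queries, the run on $f_W$ is identical and returns $A$. Finally, $|A\cap W|\le\sigma$ implies $|A\cap W|\le s$.

Averaging over the attack's randomness proves part 2. By part 1, a loss below $\Lambda(\sigma)$ requires $|A\cap W|>s$, which gives the query bound. ∎

## C PROOF OF THEOREM 2

Keep $t$ arbitrary for now. Fix $S$ with $s<|S|=k\le K$, and let $T$ be a uniformly random $s$-subset of $S$. Put
$$x=1_S,\qquad y=t1_T,\qquad\bar y=\mathbb Ey=\tfrac{ts}k1_S,\qquad w=x+\tfrac12(y-\bar y).$$
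Then $\mathbb Ew=x$, and $\hat f(S)=\mathbb E[F(y)+\langle\nabla F(y),w-y\rangle]$. Taking expectations in (4) removes the unknown gradient $\nabla F(x)$ and gives $|f(1_S)-\hat f(S)|\le\frac L2\phi(k)$, where
$$\phi(k)=\|x-\bar y\|^2+\tfrac12\mathbb E\|y-\bar y\|^2=k-2ts+\frac{t^2}2\Big(s+\frac{s^2}k\Big).$$
Sets of size at most $s$ are estimated exactly. A maximizer of $\hat f$ therefore has loss at most $L\max_{s<k\le K}\phi(k)$.

If $s=0$, then $\phi(k)=k$. If $s\ge1$, then $\phi$ is convex on $[s,K]$ and $\phi(s)=s(t-1)^2$. In both cases,
$$\text{loss}\le L\max\{s(t-1)^2,\ \phi(K)\}.\tag{7}$$
For $t=2K/(K+s)$ we have $t-1=\frac{K-s}{K+s}\le1$ and $\phi(K)=K-ts=K(t-1)$. The right side of (7) is then $\Lambda(s)$. ∎

## D PROOFS OF THEOREM 3 AND COROLLARY 3.1

### D.1 Proof of Theorem 3

Put $\eta=\varepsilon/4$. Say that a round querying $S$ *fails* if, with $U$ as computed in that round,
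$$U(S)-f(1_S)>\Lambda(s)+\varepsilon LK.$$
The true function is always consistent with the answers, so the chosen set has $U(S)\ge\mathrm{OPT}$. It thus suffices to find one round that does not fail.

A repeated query cannot fail. Hence the sets queried in failing rounds are distinct, and at most $\binom N{\le s}$ of them have size at most $s$. Fix $s<k\le K$, and let $\mathcal A$ be the family of those of size $k$. We bound $|\mathcal A|$.

**Step 1: Normalization.** Put
$$G(z)=\frac{F(z)-F(0)-\langle\nabla F(0),z\rangle}{L}.$$
This function satisfies (4) with $L=1$, and its value and gradient vanish at $0$. We claim that
$$|G(x)|\le\tfrac12\|x\|^2,\qquad\|\nabla G(x)\|\le\|x\|.\tag{8}$$
The first bound is (2). For the second, write $p=\nabla G(x)$, and apply (4) with $y=0$ and $w=(x\pm p)/2$. Both right sides equal $\frac14(\|x\|^2+\|p\|^2)$. Subtracting gives $\|p\|^2\le\frac12(\|x\|^2+\|p\|^2)$, as required.

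For $S\in\mathcal A$, put
$$v_S=G(1_S),\qquad p_S=\nabla G(1_S),\qquad H_S=\{u\notin S:|p_S(u)|>\eta\},$$
where $p_S(u)$ is the coordinate of attribute $u$. By (8), $|v_S|\le k/2$, $\|p_S\|^2\le k$ and $|H_S|\le k/\eta^2$.

**Step 2: A homogeneous subfamily.** Color the attributes independently. Each color $1,\dots,k$ has probability $\eta^2/k$, and color $0$ has probability $1-\eta^2$. Call $S$ *well colored* if it has one element of each color $1,\dots,k$ and all of $H_S$ has color $0$. Since $\eta^2\le1/2$, this has probability at least
$$k!\,(\eta^2/k)^k\,(1-\eta^2)^{k/\eta^2}\ge\big(\eta^2/(4e)\big)^k.$$
Fix a coloring under which at least this fraction of $\mathcal A$ is well colored. For a well-colored $S$, write $S_i$ for its element of color $i$.

Cover $[-k/2,k/2]$ by at most $2/\eta$ intervals of length $\eta k$. Cover the ball of radius $\sqrt k$ in $\mathbb R^k$ by at most $(3/\eta)^k$ balls of radius $\eta\sqrt k$. By pigeonholing, there are a family $\mathcal B\subseteq\mathcal A$ of well-colored sets and a vector $c\in\mathbb R^k$ with
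$$|\mathcal A|\le\frac2\eta\Big(\frac{12e}{\eta^3}\Big)^k|\mathcal B|\tag{9}$$
such that, for all $S,S'\in\mathcal B$,
$$|v_S-v_{S'}|\le\eta k,\qquad\sum_{i=1}^k\big(p_S(S_i)-c_i\big)^2\le\eta^2k.\tag{10}$$

For $S\in\mathcal B$ and an $s$-set $T\subseteq S$, call $(S,T)$ *supported* if there is a nonempty family $\mathcal D\subseteq\mathcal B$ such that:

- every member of $\mathcal D$ contains $T$ and was queried before $S$;
- every attribute outside $S$ belongs to at most an $\eta^2$ fraction of the members of $\mathcal D$.

**Step 3: Every $S\in\mathcal B$ has an unsupported pair.** Suppose that all pairs $(S,T)$ are supported. Choose $T$ uniformly among the $s$-subsets of $S$, and then choose $S'$ uniformly from a family supporting $(S,T)$.

Let $\xi_i$ be the indicator of $S'_i=S_i$, and put $a_i=\mathbb E\xi_i$. Then $a_i\ge s/k$, and $\Pr[u\in S']\le\eta^2$ for every $u\notin S$. With $e_u$ denoting a coordinate vector, define
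$$\tau_i=\frac1{1+a_i},\qquad x=1_S,\qquad y=1_{S'},\qquad w=\sum_{i=1}^k\tau_i\big(e_{S_i}+e_{S'_i}\big).$$

Let $\tilde f$ be any globally bounded function consistent with the answers preceding the query $S$. Let $\tilde G$ be its normalization as in Step 1. Both $0$ and $y$ were queried earlier, so $\tilde G$ and $G$ have the same value and gradient at $y$. By (4),
$$\tilde G(x)\le v_{S'}-\langle\nabla\tilde G(x),w-x\rangle+\langle p_{S'},w-y\rangle+\tfrac12\big(\|w-x\|^2+\|w-y\|^2\big).$$
We bound the expectations of the four terms on the right.

*(a)* By (10), $v_{S'}\le v_S+\eta k$.

*(b)* At coordinate $S_i$, the mean of $w$ is $\tau_i(1+a_i)=1$. At $u\notin S$, it lies in $[0,\Pr[u\in S']]$. Hence
$$\|\mathbb Ew-x\|^2\le\eta^2\sum_u\Pr[u\in S']=\eta^2k.$$
By (8) applied to $\tilde G$, the second term has expectation at most $\eta k$.

*(c)* Put $d_i=\tau_i(1+\xi_i)-1$, so that $\mathbb Ed_i=0$ and $|d_i|\le1$. Then
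$$\langle p_{S'},w-y\rangle=\sum_ip_{S'}(S'_i)\,d_i+\sum_{i:\ \xi_i=0}\tau_i\,p_{S'}(S_i).$$
The first sum has expectation $\mathbb E\sum_i(p_{S'}(S'_i)-c_i)d_i$. This is at most $\eta k$ by (10) and Cauchy–Schwarz. In the second sum, $S_i$ lies outside $S'$ and has nonzero color, so $S_i\notin H_{S'}$. That sum is also at most $\eta k$.

*(d)* The coordinates of color $i$ contribute equally to $\|w-x\|^2$ and $\|w-y\|^2$. The contribution is $(2\tau_i-1)^2$ if $\xi_i=1$, and $(1-\tau_i)^2+\tau_i^2$ otherwise. Its expectation is
$$\frac{a_i(1-a_i)^2+(1-a_i)(a_i^2+1)}{(1+a_i)^2}=\frac{1-a_i}{1+a_i}\le\frac{k-s}{k+s}.$$

Together these bounds give
$$\tilde f(1_S)-f(1_S)=L\big(\tilde G(x)-v_S\big)\le Lk\,\frac{k-s}{k+s}+4\eta Lk\le\Lambda(s)+\varepsilon LK.$$
Taking the supremum over $\tilde f$ shows that the round querying $S$ did not fail, a contradiction.

**Step 4: Few pairs are unsupported.** Put $r=2/\eta^2$. Fix an $s$-set $T$, and let $\mathcal E$ consist of the sets $S\in\mathcal B$ containing $T$ for which $(S,T)$ is unsupported. We claim that $|\mathcal E|\le r^{k-s}$.

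Suppose not, and write $\mathcal E_J=\{S\in\mathcal E:J\subseteq S\}$. Choose an inclusion-maximal $J\supseteq T$ with $|\mathcal E_J|>r^{k-|J|}$. Since $\mathcal E_J$ is nonempty, $|J|\le k$, and so $|\mathcal E_J|\ge2$. By maximality, each $u\notin J$ satisfies
$$|\mathcal E_{J\cup\{u\}}|\le r^{k-|J|-1}<|\mathcal E_J|/r.$$
Let $S$ be the last-queried member of $\mathcal E_J$, and put $\mathcal D=\mathcal E_J\setminus\{S\}$. Then $|\mathcal D|\ge|\mathcal E_J|/2$. Each $u\notin S$ therefore lies in at most a $2/r=\eta^2$ fraction of $\mathcal D$. So $(S,T)$ is supported, a contradiction.

**Step 5: Counting.** Steps 3 and 4 give $|\mathcal B|\le\binom Nsr^{k-s}$. By (9),
$$|\mathcal A|\le\frac2\eta\Big(\frac{24e}{\eta^5}\Big)^k\binom Ns.$$
The sum over $k\le K$ is at most $(96e/\eta^6)^K\binom Ns$. Add the failing sets of size at most $s$, the initial query, and one more round. The total is at most
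$$\Big(2+\big(96e/\eta^6\big)^K\Big)\binom N{\le s}\le(3/\eta)^{6K}\binom N{\le s}\le Q.$$
Hence some round does not fail. ∎

### D.2 Proof of Corollary 3.1

**Part 1.** Choose $\sigma\in(s-1,s)$ with $\Lambda(\sigma)>\Delta$. Theorem 1, applied with $s-1$, gives $Q^*(\Delta)=\Omega(B_{s-1})=\Omega(N^s)$. For $s<K$, the upper bounds follow from Theorem 2 and from Theorem 3 with $\varepsilon=(\Delta-\Lambda(s))/(LK)$. For $s=K$, use exhaustive search.

**Part 2.** Put $\alpha=(1-\lambda)/(1+\lambda)$, so that $\Lambda(\alpha K)=\lambda LK$. Put $\ell=\ln(N/K)$. Then $\ln\binom NK=(1+o(1))K\ell$.

For the lower bound, take $s=\lceil\alpha K\rceil-2$ and $\sigma=s+\frac12<\alpha K$. Theorem 1 and the estimate $B_s\ge(N/K)^{s+1}4^{-K}$ give $\ln Q^*\ge(\alpha-o(1))K\ell$.

For the upper bound, take $\varepsilon=1/\ell$, and let $s$ be the least integer with $\Lambda(s)\le(\lambda-\varepsilon)LK$. Then $s=(\alpha+o(1))K$. Theorem 3 gives, using discrete queries only,
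$$\ln Q^*\le s\ln(eN/s)+6K\ln(12\ell)+O(1)=(\alpha+o(1))K\ell.\qquad∎$$

## E PROOFS OF THEOREMS 4 AND 5

### E.1 Proof of Theorem 4

**Upper bound.** Put $t=1$ in (7), for which $L\phi(K)=\Lambda'(s)$. The stretched queries then coincide with discrete queries already made.

**Lower bound.** On $\mathbb R^K$, define
$$C=\Big\{p\in[\tfrac14,\tfrac34]^K:\sum_ip_i\le\tfrac K4+\tfrac s2\Big\},\qquad D(z)=\operatorname{dist}(z,C)^2-\tfrac12q(z)-\tfrac K{16}.$$
By (5), $|R_D(x,y)|\le\frac12\|y-x\|^2$.

Let $\mathbf 1$ be the all-ones vector. A binary $z$ with at most $s$ ones projects to $\frac14\mathbf 1+\frac12z$, which gives $D(z)=0$ and $\nabla D(z)=0$. The vector $\mathbf 1$ projects to $(\frac14+\frac s{2K})\mathbf 1$, which gives
$$D(\mathbf 1)=K\Big(\frac34-\frac s{2K}\Big)^2-\frac K{16}=\frac{\Lambda'(s)}{2L}.$$

A random $2K$-set meets a given feasible set in more than $s$ elements with probability at most $\binom K{s+1}\binom{2K}{s+1}/\binom N{s+1}$. By the assumed query bound, some $2K$-set $V$ meets every queried set in at most $s$ elements.

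We specify the hard scores through their shifted versions $F$, for which the regularity condition is (2). Run the attack on $F_0(z)=\Lambda'(s)\,z(V)$, and let $A$ be its output. If $A$ is not a $K$-subset of $V$, its loss is at least $\Lambda'(s)$. Otherwise, put
$$F_1(z)=F_0(z)+L\,D(z|_{V\setminus A})-L\,D(z|_A).$$
The two copies of $D$ act on disjoint coordinates, so $F_1$ satisfies (2). It gives the same answers as $F_0$, so the attack again returns $A$. Its loss is at least
$$F_1(1_{V\setminus A})-F_1(1_A)=2L\,D(\mathbf 1)=\Lambda'(s).\qquad∎$$

### E.2 Proof of Theorem 5

**Upper bound.** Query all $1_T$ with $|T|\le s$. For each such $T$ and each feasible $S\supseteq T$, put
$$\beta(T,S)=f(1_T)+\sum_{i\in S\setminus T}\big(\partial_if(1_T)-M/2\big).$$
By (1),
$$f(1_S)-L|S\setminus T|\le\beta(T,S)\le f(1_S).$$
Return the set $S$ of a pair maximizing $\beta$. Compare it with an optimal set $S^*$ and a subset of $S^*$ of size $\min(s,|S^*|)$. The loss is at most $L(K-s)$.

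**Lower bound.** Let $\chi$ be a smooth function that equals $1$ near the origin and is supported in the ball of radius $1/3$. For a $K$-set $W$, put
$$h_W(z)=(z(W)-s)\sum_{|A|\le K,\ |A\cap W|>s}\chi(z-1_A),\qquad f_W=L\,h_W-\tfrac M2q.$$
Let $A$ be feasible and $j=|A\cap W|$. Then $h_W(1_A)=(j-s)_+$. The gradient of $h_W$ there is $1_W$ if $j>s$, and $0$ otherwise. For another feasible $A'$ with $j'=|A'\cap W|$,
$$R_{h_W}(1_A,1_{A'})=\begin{cases}(j'-s)_+,&j\le s,\\(s-j')_+,&j>s.\end{cases}$$
In both cases this lies between $0$ and $|j-j'|\le\|1_A-1_{A'}\|^2$. So $f_W$ is discretely bounded. Its optimum is $L(K-s)$, and every feasible set meeting $W$ in at most $s$ elements has score $0$.

Any query point lies within distance $1/3$ of at most one feasible indicator $1_A$. Its answer differs from that of $-\frac M2q$ only if this $A$ exists and $|A\cap W|>s$. For a fixed query and uniformly random $W$, this has probability at most $1/B_s$ by (6). The same bound applies to a fixed output set.

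Run the attack on $-\frac M2q$ and couple the two runs as in Appendix B. The probability of a loss below $L(K-s)$ is at most $(Q+1)/B_s$. Requiring it to be at least $1/2$ gives the claim. ∎
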